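# The Critical Crowd of Multi-batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Reinforcement Learning (RL) in which the subjects of each batch are enrolled by those of the previous batch. The crowd shrinks until a good policy is found, and a smaller crowd explores less. How many subjects are needed at the start for the service to survive?

We answer this question instance by instance for finite episodic Markov decision processes (MDPs). A deterministic recursion assigns a critical crowd $\kappa^\star$ to each MDP. Provided that its growth rates stay away from 1, no algorithm is likely to survive from much less than $\kappa^\star$, even if it knows the MDP up to the names of the actions. Conversely, one efficient algorithm, which knows nothing of the dynamics, survives from $(\kappa^\star)^{1+o(1)}$ subjects up to polynomial factors, and converges to the optimal growth rate. The order of the error term in the exponent cannot be improved. With horizon $H$, $A$ actions and retention $m<1$ under random play, the worst-case critical crowd is $\exp\big((1+o(1))\sqrt{2H\ln A\ln(1/m)}\big)$, which is neither polynomial nor exponential in $H$.

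**Keywords:** Multi-Batch Reinforcement Learning, Branching Processes, Instance Optimality

# 1 Introduction

In *online* RL, poor decisions cost reward, but data keep arriving. The same holds when the policy is updated only between *batches of prescribed size*. In that setting, about $H$ batches of polynomial size suffice for a tabular MDP of horizon $H$, and combination locks show that far fewer do not [1, 10]. These are worst-case results, in which the size of a batch does not depend on past performance.

Laroche and Tachet des Combes [6] introduced a *multi-batch* model in which it does. Assuming that the policies converge, they describe two regimes, depletion and geometric growth. They also bound the survival probability once the deployed policies enroll more than one subject per trajectory on average. This leaves open whether a learner can find such a policy before its crowd is gone, and which algorithm it should use. Related survival questions have been studied for bandits, with a crowd [5] or with a budget [8]. Treating each policy of an MDP as an arm, however, creates exponentially many arms.

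This article makes three contributions:

- We determine the crowd needed to survive in each MDP, and give a single efficient algorithm that nearly matches every algorithm tailored to that MDP (Theorem 1 and Corollary 1).
- We show that the remaining gap in Theorem 1 is unavoidable, up to constants in the exponent (Proposition 3).
- We derive a square-root law for the worst case, with its exact leading constant (Theorem 2).

Several ingredients are borrowed: sets of known states [4], one reaching policy per state [3], pessimistic planning [7], returning to a state before acting randomly [2], and instance-wise lower bounds through permutations of the actions [9]. The main new step is Proposition 2. It shows that random itineraries reproduce even the exponentially unlikely visits of a competitor that knows the map.

# 2 Multi-Batch Process with a Cold Start

Process 1 is the subject-centered process of [6], with no initial data.

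> **Process 1:** Multi-batch process
>
> **Input:** initial crowd $\kappa_1$, algorithm $\alpha$, unknown MDP $M$.
>
> **for** each batch $\beta=1,2,\dots$ **do**
>
> **Step 1:** using all past trajectories, $\alpha$ assigns a policy to each of the $\kappa_\beta$ subjects.
>
> **Step 2:** each subject independently generates one trajectory in $M$.
>
> **Step 3:** each subject is replaced by the subjects it enrolls. Their total number is $\kappa_{\beta+1}$.
>
> **end for**

We write $p_\infty$ for the probability that $\kappa_\beta>0$ for all $\beta$.

**Remark 1.**

*(i) A policy may be randomized and may depend on the subject's own history. It cannot see the other trajectories of the current batch.*

*(ii) A subject who stays counts as one enrollment.*

*(iii) Depletion leaves the cumulative return finite, so survival is a prerequisite for the long-run objectives of [6].*

# 3 Analysis

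**Assumption 1.** *The MDP has a set $\mathcal X$ of $S$ states, $A\ge2$ actions, a nonterminal initial state $x_0$, and a kernel $P$ whose transition graph is acyclic. A trajectory ending in the terminal state $z$ enrolls $g(z)\in\{0,\dots,G\}$ subjects, with $G\ge2$. Only $P$ is unknown.*

Any finite-horizon MDP becomes acyclic when time is included in the state. Random enrollment is represented by the last transition. Throughout, we fix $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$, and set
$$Q=\frac{16S^2AG}{\epsilon\delta}.$$

For $K\subseteq\mathcal X$, let $\Pi_K$ be the set of policies that act uniformly at random outside $K$. Define
$$q_K(x)=\max_{\pi\in\Pi_K}\mathbb P^\pi(\text{visit }x),\qquad m(K)=\max_{\pi\in\Pi_K}\mathbb E^\pi[g].$$
Both are nondecreasing in $K$, are computed by backward induction, and are attained by Markov policies. The optimal growth rate is $m(\mathcal X)$.

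**Definition 1.** *The skeleton of $M$ started from $n\ge1$ is given by $n_1=n$, $K_1=\emptyset$ and*
$$K_{\beta+1}=K_\beta\cup\{x:n_\beta\, q_{K_\beta}(x)\ge1\},\qquad n_{\beta+1}=n_\beta\min\{1,m(K_\beta)\}.\tag{1}$$
*The attainable growth and the critical crowd are*
$$\mu(n)=\max\{m(K_\beta):n_\beta\ge1\},\qquad\kappa^\star=\inf\{n\ge1:\mu(n)>1\}.$$

In the skeleton, a state is mastered as soon as one subject can be expected to visit it. Since $n_\beta$ never increases, the sets stay constant after the first equality $K_{\beta+1}=K_\beta$. They are therefore constant for $\beta\ge S+1$, and $\mu(n)$ is computed in polynomially many arithmetic operations. By induction, $n_\beta$ and $K_\beta$ are nondecreasing in $n$, and hence so is $\mu$.

A *relabeling* of $M$ replaces $P(\cdot|x,a)$ by $P(\cdot|x,\sigma_x(a))$, with one permutation $\sigma_x$ per state. It leaves the skeleton unchanged. Let $\bar p_\infty$ be the survival probability averaged over a uniformly random relabeling. In all our bounds on $\bar p_\infty$, the algorithm may know $M$, but not $\sigma$. Set $\zeta(x)=1-\sum_y\min_aP(y|x,a)$, with $\zeta=0$ at terminal states.

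**Proposition 1.** *For every algorithm and all sets $\emptyset=L_1\subseteq\dots\subseteq L_{B+1}\subseteq\mathcal X$,*
$$\bar p_\infty\le\kappa_1\left(\prod_{\beta=1}^Bm(L_\beta)+\sum_{\beta=1}^B\ \prod_{i<\beta}m(L_i)\sum_{x\notin L_{\beta+1}}\zeta(x)\,q_{L_\beta}(x)\right).\tag{2}$$

*Proof.* Write $P(\cdot|x,a)=(1-\zeta(x))\nu_x+\zeta(x)P'(\cdot|x,a)$, where the distribution $\nu_x$ does not depend on $a$. At each visit, an independent coin selects one of the two components. Call the visit *revealing* if it selects $P'$, and include the coins in the history. Let $E_\beta$ be the event that, in every batch $i<\beta$, all revealing visits were to states of $L_{i+1}$.

On $E_\beta$, the likelihood of the history does not involve $(\sigma_x)_{x\notin L_\beta}$. Given the history, the assigned policies and the other permutations, these permutations are thus independent and uniform. A subject visits each state at most once. Its true action $\sigma_x(a)$ at any $x\notin L_\beta$ is therefore uniform given its own past, and its trajectory has the law of a policy in $\Pi_{L_\beta}$.

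Put $e_\beta=\mathbb E[\kappa_\beta\mathbf 1_{E_\beta}]$. Summing over subjects gives
$$e_{\beta+1}\le m(L_\beta)e_\beta,\qquad\mathbb P(E_\beta\setminus E_{\beta+1})\le e_\beta\sum_{x\notin L_{\beta+1}}\zeta(x)q_{L_\beta}(x).$$
Finally, $\bar p_\infty\le e_{B+1}+\mathbb P(E_{B+1}^c)$. ∎

Proposition 1 prevents any algorithm from running far ahead of the skeleton. Keeping up with the skeleton is harder. The policy attaining $q_K$ may leave and re-enter $K$ many times, and it chooses each exit knowing what lies beyond. Process 2 replaces this knowledge by random waypoints.

> **Process 2:** Pessimistic portfolio with scouts
>
> **Input:** confidence level $\delta$.
>
> **for** each batch $\beta$ **do**
>
> **Step 1:** for a pair $(x,a)$ tried $t\ge1$ times, with empirical kernel $\widehat P$, set $\underline P(y|x,a)=(\widehat P(y|x,a)-\Delta(t))^+$, where $\Delta(t)=\sqrt{\ln(16S^2At^2/\delta)/(2t)}$. Set $\underline P=0$ for untried pairs.
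>
> **Step 2:** plan in $\underline P$, counting missing mass as failure. Compute a Markov policy $\pi^g$ that maximizes the mean enrollment. For each state $z$, compute a Markov policy $\pi^z$ that maximizes, from every state, the probability of visiting $z$.
>
> **Step 3:** make each subject a *scout* independently with probability $\xi_\beta=(\beta+1)^{-2}$. All other subjects follow $\pi^g$.
>
> **end for**

A scout draws $j\ge1$ with probability $2^{-j}$, then draws $2j$ independent uniform waypoints $z_1,\dots,z_{2j}\in\mathcal X$. It acts uniformly until it is at $z_1$, follows $\pi^{z_2}$ until it is at $z_2$, acts uniformly until it is at $z_3$, and so on. A leg may be empty. A leg that misses its waypoint continues until termination. If all legs succeed, the scout *arrives* at $z_{2j}$, and acts uniformly from there.

Let $u(y,z)$ be the probability that uniform play from $y$ visits $z$, with $u(y,y)=1$. Given $\theta>0$, define
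$$K^+=\{z:u(y,z)\ge\theta\text{ for some }y\in K\}\supseteq K.$$
Call a transition $(x,a,y)$ *reliable* if $x\in K^+$ and $P(y|x,a)\ge\theta$. The objects $K$ and $\theta$ appear only in the analysis.

**Proposition 2.** *Let $\theta\le1/Q$. Suppose that $\underline P\le P$, and that $\underline P\ge(1-\theta)P$ on reliable transitions.*

*(i) If $x_0\in K$, the mean enrollment of $\pi^g$ is at least $m(K)-Q\theta$.*

*(ii) If $q_K(z)\ge(Q\theta)^j$ for an integer $j\ge1$, a scout arrives at $z$ with probability at least $\frac12Q^{-j}q_K(z)$.*

*Proof.* Let $\pi\in\Pi_K$ be Markov. We first show that, from any state of $K$,
$$\mathbb P^\pi(\text{an unreliable transition occurs})\le\lambda:=2S^2A\theta.\tag{3}$$
Transitions of probability below $\theta$ contribute at most $S^2\theta$. Any other unreliable transition requires a visit to some $z\notin K^+$. Let $y$ be the last state of $K$ visited before $z$. All actions between $y$ and $z$, except the first, are uniform. The pair $(y,z)$ therefore contributes at most $A\,u(y,z)<A\theta$. Summing over pairs proves (3).

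(i) Let $\pi$ attain $m(K)$. Its entirely reliable trajectories contribute at least $m(K)-G\lambda$, and they keep a fraction at least $1-S\theta$ of their weight in $\underline P$. The optimal value in $\underline P$ is thus at least $m(K)-G(\lambda+S\theta)\ge m(K)-Q\theta$. Since $\underline P\le P$, the true value of $\pi^g$ is no smaller.

(ii) Let $\pi$ attain $q_K(z)$. Stop its trajectory at $z$, and cut it into pieces as follows.

- The first piece runs until the first visit to $K$.
- Each even piece starts in $K$ and ends just before the next unreliable transition.
- Each later odd piece starts with that transition and ends at the next visit to $K$.

Even pieces start at stopping times. By (3) and the strong Markov property, piece $2j+1$ begins with probability at most $\lambda^j\le q_K(z)/2$. The paths that reach $z$ in at most $2j$ pieces thus have total probability at least $q_K(z)/2$. Pad them with empty pieces, so that each has exactly $2j$.

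Since $\pi$ is Markov, the probability of a path is the product of the weights of its pieces. In an odd piece, only the first action can be nonuniform. The possible odd pieces from $y$ to $y'$ therefore have total weight at most $A\,u(y,y')$. Even pieces use only reliable transitions. Their total weight is at most $(1-\theta)^{-S}w(y,y')\le2w(y,y')$, where $w(y,y')$ is the optimal reaching probability in $\underline P$. With $z_0=x_0$ and $z_{2j}=z$, we obtain
$$\frac{q_K(z)}2\le(2A)^j\,\Sigma,\qquad\Sigma=\sum_{z_1,\dots,z_{2j-1}}\ \prod_{i=1}^ju(z_{2i-2},z_{2i-1})\,w(z_{2i-1},z_{2i}).$$
In the true MDP, $\pi^{y'}$ reaches $y'$ from $y$ with probability at least $w(y,y')$. A scout hence arrives at $z$ with probability at least $2^{-j}S^{-2j}\Sigma$. We conclude with $4AS^2\le Q$. ∎

Each excursion beyond the reliable transitions costs the informed policy a factor $\lambda$, whereas guessing it costs a scout only a polynomial factor. Balancing the number of excursions against the accuracy $\theta$ gives the main result. Define
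$$\Phi(n)=n\,Q^{42}\exp\big(14\sqrt{\ln Q\,\ln n}\big).$$
For every $c>0$, we have $\Phi(n)\le n^{1+c}Q^{42+49/c}$. The numerical constants are not optimized.

**Theorem 1.** *Let $M$ satisfy Assumption 1, and let $n\ge1$.*

*(i) If $\mu(n)\le1-\epsilon$, every algorithm has $\bar p_\infty\le\dfrac{2S^2}{\epsilon}\cdot\dfrac{\kappa_1}{n}$.*

*(ii) If $\mu(n)\ge1+\epsilon$ and $\kappa_1\ge\Phi(n)$, then, with probability at least $1-\delta$, Process 2 survives and $\kappa_{\beta+1}/\kappa_\beta\to m(\mathcal X)$.*

*Proof of (i).* Suppose only that $\mu(n)<1$. There is then a last index $B$ with $n_B\ge1$, and $\prod_{i<\beta}m(K_i)=n_\beta/n$ for $\beta\le B+1$. Apply (2) with $L_\beta=K_\beta$ and $\zeta\le1$. We have $n_{B+1}<1$, and $n_\beta q_{K_\beta}(x)<1$ for $x\notin K_{\beta+1}$. For $S+1\le\beta\le B$, the latter terms decrease geometrically with ratio $\mu(n)$. Hence
$$\bar p_\infty\le\frac{\kappa_1}n\left(1+S\min\Big\{B,\ S+\frac1{1-\mu(n)}\Big\}\right),\tag{4}$$
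which implies (i).

*Proof of (ii).* The hypothesis gives $n_\beta\ge1$ for all $\beta$, and $m(K_\beta)\ge1+\epsilon$ for $\beta\ge S+1$. Moreover, $x_0\in K_2$. Set
$$k=3+\big\lfloor\sqrt{\log_Qn}\big\rfloor,\qquad\theta=Q^{-k},\qquad s_\beta=\max\{0,-\log_Qm(K_\beta)\}.$$
Then $\kappa_1\ge Q^{14k}n$ and $\sum_\beta s_\beta\le\log_Qn\le(k-2)^2$.

*Estimation.* The successive outcomes of each pair $(x,a)$ may be drawn in advance as an i.i.d. sequence. By Hoeffding's inequality and a union bound over $(x,a,y,t)$, with probability at least $1-\delta/4$,
$$P-2\Delta(t)\le\underline P\le P\tag{5}$$
holds for all tried pairs at all batches. For $t\ge Q^{5k}$, we have
$$4\Delta(t)^2\le2(10k+1)Q^{-5k}\ln Q\le\theta^4.$$
Proposition 2 therefore applies with $K=K_\beta$ whenever (5) holds and every action has been tried $Q^{5k}$ times at every nonterminal state of $K_\beta^+$.

*Mean growth.* Suppose that Proposition 2 applies at batch $\beta$. We give a deterministic lower bound $\gamma_\beta$ on the mean enrollment per subject. Call $\beta$ *lean* if $\beta=1$ or $s_\beta>k-2$. There are at most $k$ lean batches, and all of them satisfy $\beta\le S$.

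If $\beta$ is not lean, then $Q\theta\le m(K_\beta)/Q$, and Proposition 2(i) gives
$$\gamma_\beta=(1-\xi_\beta)(1-1/Q)\,m(K_\beta).$$
If $\beta$ is lean, choose a terminal state $z$ with $g(z)\ge1$ and $q_{K_\beta}(z)\ge m(K_\beta)/(GS)\ge m(K_\beta)/Q$. Proposition 2(ii) applies with $j_\beta=\lceil(1+s_\beta)/(k-1)\rceil$. As $\xi_\beta\ge2/Q$, the scouts alone give
$$\gamma_\beta=Q^{-j_\beta-2}\,m(K_\beta).$$
The total loss in lean batches is controlled by
$$\sum_{\beta\text{ lean}}(j_\beta+2)\le4k+\frac{\sum_\beta s_\beta}{k-1}\le5k.$$

Define $N_1=\kappa_1$ and $N_{\beta+1}=(1-\xi_\beta)\gamma_\beta N_\beta$. We have $\prod_\beta(1-\xi_\beta)=\frac12$, $(1-1/Q)^S\ge\frac12$ and $(1-1/Q)(1+\epsilon)\ge1+\epsilon/2$. Since $Q^{14k-5k}/8\ge Q^{8k}$, it follows that
$$N_\beta\ge Q^{8k}\,n_\beta\,(1+\epsilon/2)^{(\beta-S-1)^+}.\tag{6}$$

*Induction.* Call batch $\beta$ *ready* if $\kappa_\beta\ge N_\beta$ and every action has already been tried $Q^{5k}$ times at every nonterminal state of $K_\beta^+$. Batch 1 is ready. Condition on a past in which batch $\beta$ is ready and the current estimates satisfy (5). The subjects of the batch are then i.i.d., and batch $\beta+1$ can fail to be ready in two ways.

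First, the crowd may be too small. The variance of $\kappa_{\beta+1}$ is at most $G$ times its mean. By Chebyshev's inequality, $\kappa_{\beta+1}<N_{\beta+1}$ has probability at most $G/(\xi_\beta^2N_{\beta+1})$. Using (6) and $\sum_{i\ge0}(i+1)^4r^i\le24(1-r)^{-5}$, these probabilities sum to at most
$$GQ^{-8k}\sum_{\beta\ge1}(\beta+1)^4(1+\epsilon/2)^{-(\beta-S)^+}\le25\,GQ^{-8k}(6S/\epsilon)^5\le\delta/4.$$

Second, some nonterminal $z\in K_{\beta+1}^+\setminus K_\beta^+$ may be sampled too little. For such a state, $u(y,z)\ge\theta$ for some $y\in K_{\beta+1}\setminus K_\beta$. Hence $\beta\le S$, and going to $y$ before acting uniformly shows that
$$q_{K_\beta}(z)\ge\theta/n_\beta\ge Q^{-k-(k-2)^2}\ge(Q\theta)^k.$$
By Proposition 2(ii), each subject tries a given action at $z$ with probability at least $\xi_\beta Q^{-2k}/(2An_\beta)\ge Q^{-2k-1}/n_\beta$. By (6), the number of such trials is binomial with mean at least $Q^{6k-1}\ge2Q^{5k}$. Chebyshev's inequality bounds the probability that it falls below $Q^{5k}$ by $4/Q$. Each pair is concerned in at most one batch, so these probabilities sum to at most $4SA/Q\le\delta/4$.

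With probability at least $1-\delta$, (5) always holds and every batch is ready. In particular, the crowd survives.

*Limit.* On this event, $\xi_\beta\kappa_\beta\to\infty$. Through the itinerary $z_1=z_2=z$, a scout tries any reachable pair $(z,a)$ with probability bounded away from zero. By the conditional Borel–Cantelli lemma, all these pairs are almost surely tried infinitely often. Thus $\underline P\to P$ on them, and the mean enrollment tends to $m(\mathcal X)$. Since $\sum_\beta1/\kappa_\beta<\infty$, Chebyshev's inequality and the same lemma give $\kappa_{\beta+1}/\kappa_\beta\to m(\mathcal X)$. ∎

**Corollary 1.** *Suppose that some algorithm, possibly designed for $M$, achieves $\bar p_\infty\ge\frac12$ from a crowd $\kappa$. Suppose also that either:*

*(a) $\mu$ takes no value in $(1-\epsilon,1+\epsilon)$; or*

*(b) the algorithm achieves this even when each enrolled subject independently drops out with probability $2\epsilon$.*

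*Then Process 2 has $p_\infty\ge1-\delta$ on every relabeling of $M$, from any crowd of at least $\Phi(5S^2\kappa/\epsilon)$.*

*Proof.* Let $n=5S^2\kappa/\epsilon$. It suffices to exclude $\mu(n)<1+\epsilon$. In case (a), Theorem 1(i) would give $\bar p_\infty\le\frac25$. In case (b), the proof of (2) holds with each $m(K_\beta)$ multiplied by $1-2\epsilon$. While $n_\beta\ge1$, this product would be at most $(1-\epsilon)\min\{1,m(K_\beta)\}$. Take $B$ as in (4), or let $B\to\infty$ if $n_\beta\ge1$ forever. We obtain $\bar p_\infty\le(1+S/\epsilon)\kappa/n<\frac12$. ∎

Case (b) needs no margin assumption on $M$. The next proposition shows that the factor $\Phi(n)/n$ cannot be replaced by a polynomial in $Q$.

**Proposition 3.** *For fixed $\epsilon$ and $\delta$, there are $c>0$ and a sequence of pairs $(M,n)$, with $\mu(n)\ge2$ and $\ln n/\ln Q\to\infty$, on which every algorithm has*
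$$\bar p_\infty\le\frac{\kappa_1}n\exp\big(-c\sqrt{\ln Q\,\ln n}\big).$$

*Proof.* For a large integer $d$, let $A=d$, $\eta=d^{-d}$, $r=\eta^d$ and $n=28d^2/r^2$. We use three chains of states. In each state, one action advances, and the others terminate with $g=0$.

- Chain I has $2d^2$ states. It exits to the first state of chain II.
- Chain II has $d$ states. Here the correct action advances only with probability $\eta$, and otherwise terminates with $g=0$. The chain exits to a uniformly random state of chain III.
- Chain III has $7d^2$ states. It exits with $g=8$.

Whatever the action, $x_0$ leads to the starts of chains I and III with probability $\frac14$ each, and to each state of chain II with probability $1/n$. It terminates with $g=1$ with probability $r$, and with $g=0$ otherwise.

In the skeleton, $K_2$ contains chains I and II, and $n_2\ge nr$. Each state of chain III has $q_{K_2}\ge r/(28d^2)=1/(nr)$, so it belongs to $K_3$. Since $n_3\ge nr^2\ge1$, we get $\mu(n)\ge2$.

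Now apply (2) with $B=3$. Let $L_2$ consist of chain I and the first $3d^2$ states of chain III. Let $L_3$ consist of chains I and II and the first $6d^2$ states of chain III. Let $L_4=\mathcal X$.

Under uniform play, chain II is entered with probability at most $r^2$. Its exit is reached with probability at most $r^2\eta$ under $\Pi_{L_1}$, at most $(\eta/A)^d+r^2\le2r\eta$ under $\Pi_{L_2}$, and at most $2r$ under any policy. Crossing $d^2$ states of chain III by uniform play has probability $r$. As $\zeta=\eta$ on chain II and $\zeta(x_0)=0$, we obtain:

- $m(L_\beta)\le r+8(2r+r)=25r$ for $\beta\le3$;
- $\zeta\, q_{L_1}\le2r^2\eta$ outside $L_2$;
- $\zeta\, q_{L_2}\le3r\eta$ outside $L_3$.

Therefore $\bar p_\infty\le\kappa_1r^2\eta\,(25^3+77S)=O(d^{4-d})\,\kappa_1/n$. Finally, $\ln Q=\Theta(\ln d)$ and $\ln n=\Theta(d^2\ln d)$. ∎

We now ask how large the critical crowd can be. Let $H<S$ be the maximal number of actions in a trajectory. Let $m_h$ be the best mean enrollment among policies that act uniformly after their first $h$ actions. This *profile* satisfies
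$$m_h\le m_{h+1}\le Am_h,\qquad m_h=m_H\le G\quad\text{for }h\ge H,\tag{7}$$
because a uniform action agrees with any given action with probability $1/A$. Define
$$\ell_h=\max\{0,\ln(1/m_h)\},\qquad U=\ln A\sum_{h<H}\ell_h.$$

**Theorem 2.** *Consider any sequence satisfying (7), with $0<m_0\le1$ and $m_H\ge1+2\epsilon$.*

*(i) Every MDP with this profile has $\mu(n)\ge1+\epsilon$ for all $n\ge\dfrac{4S^3G}{\epsilon m_0^2}\,e^{\sqrt{2U}}$.*

*(ii) On some MDP with this profile and $H+2$ states, every algorithm has $\bar p_\infty\le\dfrac{A(H+1)^2}{m_0}\,\kappa_1e^{-\sqrt{2U}}$.*

*Proof.* Both parts use the recursion
$$h_1=0,\qquad h_{\beta+1}=h_\beta+1+\lfloor v_\beta/\ln A\rfloor,\qquad v_{\beta+1}=v_\beta-\ell_{h_\beta}.\tag{8}$$

(i) Take $v_1=\ell_0+\sqrt{2U}$, and write $U_h=\ln A\sum_{i\ge h}\ell_i$. We claim that $v_{\beta+1}\ge\sqrt{2U_{h_\beta}}$ for all $\beta$, so that $v_\beta$ is never negative. This holds for $\beta=1$. Assume it for $\beta$, and put $v=v_{\beta+1}$ and $\ell=\ell_{h_{\beta+1}}$. The sequence $\ell_h$ is nonincreasing and $(h_{\beta+1}-h_\beta)\ln A\ge v$. Hence
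$$0\le2U_{h_{\beta+1}}\le v^2-2v\ell\le(v-\ell)^2.$$
If $v>0$, this forces $v\ge2\ell$. If $v=0$, then $U_{h_\beta}=0$ and $\ell=0$. In both cases the claim follows for $\beta+1$.

Let $\Gamma=2S^3G/(\epsilon m_0)$. We prove two statements by induction on $\beta\le H+1$:

- $n_\beta\ge2\Gamma(1-\frac1{2S})^{\beta-1}e^{v_\beta}$, which is at least $\Gamma e^{v_\beta}$.
- Every policy takes one of its first $h_\beta$ actions outside $K_\beta$ with probability at most $(\beta-1)S/\Gamma$.

Both hold for $\beta=1$. Assume them for $\beta$. For a policy $\pi$, let $\pi'\in\Pi_{K_\beta}$ be its modification that acts uniformly outside $K_\beta$. Coupling $\pi$ and $\pi'$, for $\pi$ attaining $m_{h_\beta}$, gives
$$m(K_\beta)\ge m_{h_\beta}-\frac{GS^2}\Gamma=m_{h_\beta}-\frac{\epsilon m_0}{2S}.\tag{9}$$
This yields the first statement for $\beta+1$.

For the second, fix $\pi$ and $z\notin K_{\beta+1}$. Consider the paths to $z$ with fewer than $h_{\beta+1}$ actions, none of the first $h_\beta$ being taken outside $K_\beta$. Each is at most $A^{h_{\beta+1}-h_\beta-1}\le e^{v_\beta}$ times as likely under $\pi$ as under $\pi'$. Their total probability is thus at most $e^{v_\beta}q_{K_\beta}(z)<e^{v_\beta}/n_\beta\le1/\Gamma$. Summing over $z$ completes the induction.

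At $\beta=H+1$, we have $h_\beta\ge H$ and $n_\beta\ge1$, so (9) proves (i).

(ii) Take states $y_0,\dots,y_{H-1}$ and two terminal states, with $g=0$ and $g=G$. At $y_h$, one action advances to $y_{h+1}$; at the last state it terminates with mean enrollment $m_H$. The other actions terminate with mean enrollment $(Am_h-m_{h+1})/(A-1)$, which lies in $[0,m_h]$ by (7). By backward induction, uniform play from $y_h$ has value $m_h$. The MDP therefore has the required profile.

While $n_\beta\ge1$, its skeleton follows (8) with $v_\beta=\ln n_\beta$, and the nonterminal states of $K_\beta$ are the $y_h$ with $h<h_\beta$. Put $c=\ell_0+\ln A$ and $n=e^{\sqrt{2U}-c}$. If $n<1$, the bound is trivial. Otherwise, suppose that $n_{H+1}\ge1$. Then
$$U\le\sum_{\beta=1}^H(v_\beta+\ln A)(v_\beta-v_{\beta+1})\le\int_0^{v_1}(v+c)\,dv=U-\frac{c^2}2,$$
a contradiction. Hence $\mu(n)<1$, and (4) applies with $B\le H$ and $S=H+2$. ∎

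Fix $A$, $G$, $\epsilon$, $\delta$ and $m\in(0,1)$. Consider the MDPs with $m_0\ge m$, $m_H\ge1+2\epsilon$ and a number of states bounded by a fixed polynomial in $H$, at least $H+2$. They satisfy $U\le H\ln A\ln(1/m)$, and the profile $m_h=\max\{m,2A^{h-H}\}$ attains this bound up to an additive constant. By Theorems 1 and 2, the smallest crowd from which some algorithm achieves $p_\infty\ge1-\delta$ on all of them is
$$\exp\Big((1+o(1))\sqrt{2H\ln A\,\ln(1/m)}\Big).\tag{10}$$

# 4 Concluding recommendations

The results support the use of portfolios proposed in [6], and specify one. Most subjects should receive the policy with the best pessimistic enrollment, while a small and decreasing share follows random itineraries. Because these shares are summable, diverting them costs only a constant factor of the crowd. Corollary 1 shows that no finer rule for choosing between safety and exploration can reduce the required crowd by more than the factor in $\Phi$ and a polynomial.

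The design of the service can matter much more. By (10), polynomial sample complexity does not imply that a polynomial crowd is viable. The relevant worst-case quantity is $U$, which adds up the logarithmic enrollment deficits over the steps that remain to be learned. It decreases when subjects have a reason to return before the whole task is mastered.

Three questions remain open. When $\mu$ equals 1 over a range of crowds, Theorem 1 is silent on that range, and the variance of the enrollment should matter. Our lower bounds relabel each state independently, so structure shared across states or time steps may allow smaller crowds. Finally, we have optimized survival and growth, and have not treated their possible conflict with the return per subject.
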